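# Sharp excursion bounds for switching proximal dynamics in network games without a persistent equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence results for proximal dynamics over switching networks assume a persistent equilibrium, that is, one shared by all the networks. We ask what happens when the equilibria of the individual networks are only within distance $\Delta$ of one another. We consider $\mu$-strongly convex local costs, no coupling constraints, and arbitrary switching within a finite family of strongly connected digraphs with self-loops. For every family of at least two networks, we determine how far switching can push the agents from the equilibria, in the worst case over the costs. As $\mu\to0$, this distance is of order $\Delta$ or $\Delta/\mu$ for scalar strategies, and of order $\Delta/\sqrt\mu$ or $\Delta/\mu$ for vector strategies. The larger order occurs exactly when the random walks on the networks admit a Parrondo paradox, of a different kind in the two cases. The scalar alternative is undecidable. Finally, weighting the updates by Perron–Frobenius eigenvectors always guarantees the smaller order. The weighted dynamics retain the bound $O(\Delta/\sqrt\mu)$ under switching affine coupling constraints, provided a coordinator enforces them at each step.

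## I. INTRODUCTION

### A. Motivation: Equilibria that almost persist

In a proximal network game, each agent balances a private cost against its distance from a weighted average of its neighbors. Cenedese, Belgioioso, Grammatico and Cao [1] study these games on time-varying networks, assuming that some profile is an equilibrium for all of them. They point out that this assumption is hard to check and can fail. Their Example 2 has two networks with different equilibria, and they describe the dynamics as oscillating between the two.

This description suggests a robustness principle: if the equilibria are close together, the agents should stay near them. We determine when the principle holds, and by how much it fails otherwise.

### B. Literature overview: Switching games and tracking bounds

Given a persistent equilibrium, convergence has been studied for doubly stochastic networks [2], under a dwell time [3], and for updates modified by the Perron–Frobenius (PF) eigenvector [1], [4].

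Without a common equilibrium, ultimate bounds are available for switched systems [5], [6], and tracking bounds for contractive algorithms [7]. In our setting, contraction gives a distance $O(\Delta/\mu)$, and the corresponding dependence on the contraction factor is sharp for general contractive algorithms [7, Th. 2.2]. Square-root bounds are familiar when all the maps are averaged in one Hilbert norm, as for Kaczmarz's method on inconsistent systems [8]. Directed networks need not have such a norm in common.

Unbalanced switching graphs are known to bias distributed algorithms [9]. Parrondo's paradox, in which alternating losing games produces a winning one [10], has been found in epidemics on temporal networks [11]. Exact average-reward problems for unobserved ergodic Markov decision processes are undecidable [12]. To our knowledge, no earlier work determines the order of the distance above for a given family of networks.

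### C. Paper contribution

Theorem 1 gives matching upper and lower bounds for every finite family and every dimension of the strategies. It improves the contraction bound in all the cases where its order can be improved. The upper bounds need neither smooth costs nor a common PF eigenvector.

Proposition 1 identifies checkable cases, while Theorem 2 shows that no general test exists for scalar strategies. Theorem 3 shows that the PF weights used in [1], [4] to obtain convergence also provide robustness.

## II. NOTATION

The Euclidean norm on $\mathbb R^n$ is $|\cdot|$. For a profile $x=(x_1,\dots,x_N)$ we write $\|x\|=\max_i|x_i|$ and $\|x\|_2^2=\sum_i|x_i|^2$. A matrix $A=[a_{ij}]$, with $i$-th row $[A]_i$, acts on profiles by $[Ax]_i=\sum_ja_{ij}x_j$. Inequalities and maxima of vectors are componentwise. The unit vectors are $\mathbf e_j$, and $\mathbf 1$ is the vector of ones.

The indicator function of a set $X$ is $\iota_X$, and $\operatorname{prox}_f(z)=\operatorname{argmin}_y\{f(y)+\frac12|y-z|^2\}$. The symbols $C$ and $c$ denote positive constants that depend only on the family of networks. We write $F\asymp F'$ if $cF'\le F\le CF'$ for all $\mu\in(0,1]$.

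## III. MATHEMATICAL SETUP AND PROBLEM FORMULATION

### A. Mathematical formulation

**Standing Assumption 1 (Networks).** The family consists of $m\ge2$ distinct $N\times N$ matrices $A_1,\dots,A_m$. Each is row stochastic and irreducible, with positive diagonal.

We call the index $s$ of $A_s$ a *mode* and set $L_s=I-A_s$. The left PF eigenvector $q_s>0$ is normalized by $q_s^\top\mathbf 1=1$. The smallest positive entry in the family is $\underline a$.

**Standing Assumption 2 (Costs).** Each $f_i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and $\mu$-strongly convex, with compact domain, where $\mu\in(0,1]$.

Local constraints are included in $f_i$. For a switching signal $s(k)\in\{1,\dots,m\}$, the myopic dynamics are

$$x_i(k+1)=\operatorname{prox}_{f_i}\big([A_{s(k)}x(k)]_i\big).\tag{1}$$

Coupling constraints are postponed to Theorem 3, since they can make myopic play cycle even on a fixed network [1, Ex. 1].

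### B. Equilibrium concept and excursion

In each mode, (1) is a contraction for $\|\cdot\|$ with factor $1/(1+\mu)$. Its fixed point $x^s$ is the network equilibrium of that mode, characterized by

$$-[L_sx^s]_i\in\partial f_i(x_i^s)\quad\text{for all }i.\tag{2}$$

**Definition 1 (Spread, excursion and gain).** The *spread* and the *excursion* of a game are

$$\Delta=\max_{s,t}\|x^s-x^t\|,\qquad R=\sup_{s(\cdot)}\ \limsup_{k\to\infty}\|x(k)-x^1\|.$$

The *gain* $G_n(\mu)$ of the family is the supremum of $R/\Delta$ over all costs satisfying Standing Assumption 2 with $\Delta>0$.

An equilibrium common to all modes exists exactly when $\Delta=0$. Measuring the distance to the convex hull of the $x^s$ instead would change $R$ by at most $\Delta$.

By contraction, $R$ does not depend on $x(0)$. It also equals the supremum of $\|x(k)-x^1\|$ over all signals and times when $x(0)=x^1$, because any finite signal can be replayed after longer and longer stays in mode 1. **In the proofs we always take $x(0)=x^1$.**

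Contraction gives $\|x(k+1)-x^1\|\le\Delta+(\|x(k)-x^1\|+\Delta)/(1+\mu)$. Together with constant signals, this yields

$$\Delta/2\le R\le3\Delta/\mu.\tag{3}$$

Games with $\Delta>0$ exist. Indeed, the costs $\frac\mu2(v-r_i)^2+\iota_{[0,1]}(v)$, with $r\in[0,1]^N$, give $x^s=\mu(\mu I+L_s)^{-1}r$, and the $L_s$ are distinct. Fixing an extra coordinate at zero shows that $G_n\le G_{n+1}$.

### C. Random-walk characterization

Let a walker move among the agents, repeating a nonempty word of modes $\omega=(s_0,\dots,s_{T-1})$. Its periodic law is the unique sequence of probability vectors satisfying

$$p_{l+1}^\top=p_l^\top A_{s_l},\qquad p_T=p_0.$$

A *reward* $\rho=(\rho^1,\dots,\rho^m)$ pays $\rho^s_i\in\mathbb R$ at agent $i$ in mode $s$. We write $\|\rho\|=\max_{s,i}|\rho^s_i|$. The payoff of the word is

$$W_\omega(\rho)=\sum_{l<T}p_l^\top\rho^{s_l}.$$

A reward is *unfavorable* if $q_s^\top\rho^s\le0$ for every $s$. It is *safe* if $W_\omega(\rho)\le0$ for every word.

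**Definition 2 (Paradoxical families).** A *node reward* is one for which $\rho^s$ does not depend on $s$. A *row reward* is one for which $\rho^s_i=\rho^t_i$ whenever $[A_s]_i=[A_t]_i$. The family is *node-paradoxical* (*row-paradoxical*) if some unfavorable node reward (row reward) is not safe.

Every node-paradoxical family is row-paradoxical. By separation, a family is node-paradoxical exactly when some word satisfies

$$\frac1T\sum_{l<T}p_l\notin\operatorname{conv}\{q_1,\dots,q_m\}.\tag{4}$$

We will also use that, for every $h\in\mathbb R^N$ and every word,

$$\sum_{l<T}p_l^\top L_{s_l}h=\sum_{l<T}(p_l-p_{l+1})^\top h=0.\tag{5}$$

## IV. EXCURSION RESULTS

**Theorem 1 (Order of the gain).** Under Standing Assumptions 1 and 2,

$$G_1(\mu)\asymp\begin{cases}1/\mu&\text{if the family is node-paradoxical,}\\ 1&\text{otherwise,}\end{cases}$$

and, for every $n\ge2$,

$$G_n(\mu)\asymp\begin{cases}1/\mu&\text{if the family is row-paradoxical,}\\ 1/\sqrt\mu&\text{otherwise.}\end{cases}$$

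The constants do not depend on $n$.

*Proof:* See Appendices A–C. ∎

Thus, for vector strategies, the gain is unbounded for every family, including symmetric ones. The reason is that a second coordinate lets a fixed convex cost react differently to different rows. The lower bounds for $n\ge2$ use nonsmooth costs to achieve this.

**Proposition 1 (Checkable cases).**

1. If $q_1=\dots=q_m$, the family is not row-paradoxical.
2. Suppose the agents switch independently, that is, replacing the $i$-th row of a member by the $i$-th row of another always gives a member. Then the family is not row-paradoxical.
3. If $[A_s]_i\ne[A_t]_i$ for all $i$ and all $s\ne t$, the family is row-paradoxical unless $q_1=\dots=q_m$.
4. If $m<N$, almost every family of positive stochastic matrices is node-paradoxical.

*Proof:* See Appendix D. ∎

**Theorem 2 (Undecidability).** No algorithm decides, from a family of rational matrices, whether $G_1$ is bounded on $(0,1]$. This holds already for $N=22$ and at most $84$ positive matrices.

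*Proof:* See Appendix E. ∎

We now modify the dynamics and allow coupling constraints. In mode $s$, let $X_s=\{x:\sum_iB_{s,i}x_i\le d_s\}$, and assume that $X_s$ meets the relative interior of $\prod_i\operatorname{dom}f_i$. Following [4], let $\hat A_s=I-\operatorname{diag}(q_s)L_s$. This matrix is irreducible and doubly stochastic, with diagonal entries at least $\underline a$. We weight the costs as well, so that, with $s=s(k)$,

$$x(k+1)=\operatorname*{argmin}_{y\in X_s}\sum_i\Big(q_{s,i}f_i(y_i)+\tfrac12\big|y_i-[\hat A_sx(k)]_i\big|^2\Big).\tag{6}$$

Each agent performs a local proximal step, given a price that a coordinator chooses to enforce the constraints at that step.

In each mode, (6) is a contraction for $\|\cdot\|_2$. Its fixed point is the profile for which some $\sigma$ satisfies

$$0\in\partial f_i(x_i)+[L_sx]_i+q_{s,i}^{-1}B_{s,i}^\top\sigma\ \ \text{for all }i,\qquad 0\le\sigma\perp d_s-\sum_iB_{s,i}x_i\ge0.$$

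This is a normalized equilibrium with shares proportional to $1/q_{s,i}$, whereas [1] uses the shares $q_{s,i}$. Without coupling constraints, it is the equilibrium (2). We define $\Delta$ and $R$ for (6) using these fixed points.

**Theorem 3 (Weighted dynamics).** For every family, the dynamics (6) satisfy $R\le C\Delta/\sqrt\mu$, with $C$ independent of $n$ and of the constraints. If $n=1$ and there are no coupling constraints, then $R\le C\Delta$.

*Proof:* See Appendix F. ∎

## V. EXAMPLES

**Example 1 (The networks of [1, Ex. 2]).** Let $A_s=\mathbf 1q_s^\top$, with $q_1=(\frac12,\frac12)$ and $q_2=(\frac13,\frac23)$. Then $p_{l+1}=q_{s_l}$, so (4) never holds. However, Proposition 1(3) applies. These two networks therefore have $G_1\asymp1$ but $G_2\asymp1/\mu$.

**Example 2 (Opinion dynamics).** Let $N=3$, $n=1$, and

$$A_1=\frac12\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix},\qquad A_2=\frac14\begin{bmatrix}2&1&1\\2&1&1\\2&1&1\end{bmatrix}.$$

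Take $f_i(v)=\frac\mu2(v-r_i)^2+\iota_{[-1,1]}(v)$ with $r=(0,1,-1)$. Since $q_1^\top r=q_2^\top r=0$, both equilibria are $O(\mu)$.

The word $(1,2)$ has $p_0=(\frac12,\frac14,\frac14)$ and $p_1=(\frac38,\frac38,\frac14)$, so the node reward $\mu r$ has payoff $\mu/8$. By Lemma 2 below, $R\ge\frac1{16}-O(\mu)$. Both equilibria tend to zero as $\mu\to0$, but the excursion does not.

## VI. CONCLUSION AND OUTLOOK

For finite families and strongly convex costs, the sensitivity of (1) to a failure of persistence has exactly three possible orders. The order is determined by the random walks on the networks and by whether the strategies are scalar. PF weighting removes the worst order.

The upper bounds in Theorem 1 use polyhedrality, and hence the finiteness of the family. We leave open whether infinite families have intermediate exponents, and whether being row-paradoxical is decidable in general.

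## APPENDIX

### A. Two lemmas on rewards

The first lemma constructs a storage function in the sense of Willems [13].

**Lemma 1.** For every safe reward $\rho$ and every signal, there are vectors $y(k)$ with

$$0\le y(k)\le C\|\rho\|\mathbf 1,\qquad y(k+1)\ge A_{s(k)}y(k)+\rho^{s(k)}.$$

*Proof:* Multiplying a probability row vector by any $A_s$ strictly enlarges its support, unless the support is already full. Hence every product of $N$ members has all entries at least $\eta=\underline a^N$. For probability vectors $p,p'$ and a product $P$ of $j$ members, it follows that

$$\|(p-p')^\top P\|_1\le2(1-\eta)^{\lfloor j/N\rfloor}.$$

Let $z(0)=0$ and $z(k+1)=A_{s(k)}z(k)+\rho^{s(k)}$. For $l<k$, write $\omega=(s_0,\dots,s_{T-1})=(s(k-1),\dots,s(l))$. Then

$$z(k)=A_{s_0}\cdots A_{s_{T-1}}z(l)+\sum_{j<T}A_{s_0}\cdots A_{s_{j-1}}\rho^{s_j}.$$

Comparing $\mathbf e_i$ with $p_0$, each entry of the sum is within $K=2N\|\rho\|/\eta$ of $W_\omega(\rho)\le0$.

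Taking $l=0$ shows that the entries of any $z(k)$ differ by at most $2K$. For general $l\le k$, we get

$$z_i(k)\le\max_jz_j(l)+K\le\min_jz_j(l)+3K.$$

Set $y(k)=z(k)-\big(\min_{l\le k}\min_jz_j(l)\big)\mathbf 1$. Its entries lie in $[0,3K]$. The subtracted scalar is nonincreasing in $k$, which gives the required inequality. ∎

**Lemma 2.** Let the signal repeat the reversal of a word $\omega$ of length $T$, and let $\nu>0$. If a bounded sequence in $\mathbb R^N$ satisfies

$$(1+\nu)v(k+1)\ge A_{s(k)}v(k)+\rho^{s(k)},$$

then $\sup_k\|v(k)\|\ge W_\omega(\rho)/(\nu T)$.

*Proof:* Let $\pi(k)=p_{(-k)\bmod T}$, so that $\pi(k+1)^\top A_{s(k)}=\pi(k)^\top$. Multiplying the hypothesis by $\pi(k+1)^\top$ gives

$$\pi(k+1)^\top v(k+1)-\pi(k)^\top v(k)+\nu\sup_j\|v(j)\|\ge\pi(k+1)^\top\rho^{s(k)}.$$

Over one period, the right side sums to $W_\omega(\rho)$. Sum over $J$ periods, divide by $J$, and let $J\to\infty$. ∎

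### B. Upper bounds in Theorem 1

The bounds of order $1/\mu$ are given by (3).

*1) Scalar strategies, family not node-paradoxical.* Let $g^s=-L_sx^s$, $\bar x=\max_sx^s$ and $\bar g=\max_sg^s$. The graph of $\partial f_i$ is totally ordered in $\mathbb R^2$. Hence $(\bar x_i,\bar g_i)$ is one of the pairs $(x^s_i,g^s_i)$, and $\operatorname{prox}_{f_i}(\bar x_i+\bar g_i)=\bar x_i$.

Scalar proximal maps are nondecreasing and nonexpansive. Therefore $e(k)=x(k)-\bar x$ satisfies

$$e(k+1)\le\max\{0,\ A_{s(k)}e(k)+\rho^{s(k)}\},\qquad\rho^s=-\bar g-L_s\bar x.\tag{7}$$

Since $\bar g\ge g^s$, we have $\rho^s\le-L_s(\bar x-x^s)$. Thus $\rho$ is unfavorable, and its entries are at most $\Delta$.

The negative entries of $\rho$ may be arbitrarily large, so Lemma 1 does not yet give a useful bound. Consider the subspace

$$\mathcal V=\{(g+L_sh)_s:\ g,h\in\mathbb R^N\},$$

which contains $\rho$. By (5), each element has the same payoffs as the node reward $g$. Hence every unfavorable element of $\mathcal V$ is safe.

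Let $\mathcal P$ be the polyhedron of unfavorable elements of $\mathcal V$ whose entries are at most $1$. By the Minkowski–Weyl theorem, $\mathcal P$ is the sum of a polytope $\mathcal P_0\subseteq\mathcal P$ and its recession cone. Elements of that cone have nonpositive entries. Consequently $\rho\le\Delta\rho'$ for some $\rho'\in\mathcal P_0$.

The reward $\Delta\rho'$ is safe and has norm at most $C\Delta$. Let $y(k)$ be given by Lemma 1 for this reward. Since $e(0)\le0$, induction in (7) gives $e(k)\le y(k)\le C\Delta\mathbf 1$. Applying the same argument to the costs $f_i(-\,\cdot)$ bounds $x(k)$ from below. Hence $R\le C\Delta$.

*2) Vector strategies, family not row-paradoxical.* Let $e(k)=x(k)-x^1$ and $\delta^t=x^t-x^1$. For $w\in\mathbb R^n$, define the row reward

$$\rho(w)^s_i=\min_{t:\,[A_t]_i=[A_s]_i}2\big\langle[L_t\delta^t]_i,\,w\big\rangle.$$

It is unfavorable, as one sees by taking $t=s$ and using $q_s^\top L_s=0$. The map $w\mapsto\rho(w)$ is $4\Delta$-Lipschitz and vanishes at $0$.

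The unfavorable row rewards form a polyhedral cone, all of whose elements are safe. Subdivide it into a simplicial fan with ray generators $\rho_1,\dots,\rho_J$. Coordinates in the simplicial cones give a representation

$$\rho=\sum_\ell\lambda_\ell(\rho)\rho_\ell,\qquad\lambda_\ell\ge0,\quad\lambda_\ell(0)=0.$$

Each $\lambda_\ell$ is continuous and piecewise linear on a convex set, and hence Lipschitz.

Fix a signal, let $y^\ell(k)$ be given by Lemma 1 for $\rho_\ell$, and put

$$h_i(k,w)=\sum_\ell\lambda_\ell(\rho(w))\,y^\ell_i(k).$$

Then $h_i\ge0$ and $h_i(k,0)=0$. Moreover, $h_i(k,\cdot)$ is $\kappa\Delta$-Lipschitz, with $\kappa$ depending only on the family.

Fix $i$ and $k$, and write $s=s(k)$, $a_j=[A_s]_{ij}$, $e_j=e_j(k)$ and $w=e_i(k+1)$. Set

$$d=\sum_ja_je_j-w,\qquad D^2=\sum_ja_j|e_j-w|^2.$$

Then $|d|\le\sum_ja_j|e_j-w|\le D$. Lemma 1 and the Lipschitz bound give

$$\rho(w)^s_i\le h_i(k+1,w)-\sum_ja_jh_j(k,e_j)+\kappa\Delta D.\tag{8}$$

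Choose $t$ attaining the minimum in $\rho(w)^s_i$. By (1), $[A_sx(k)]_i-x_i(k+1)$ is a subgradient of $f_i$ at $x_i(k+1)$. Since the $i$-th rows of $A_s$ and $A_t$ agree, it exceeds the subgradient (2) at $x^t_i$ by $d+[L_t\delta^t]_i$. Strong monotonicity yields

$$2\big\langle d+[L_t\delta^t]_i,\ w-\delta^t_i\big\rangle\ge2\mu|w-\delta^t_i|^2\ge\mu|w|^2-2\Delta^2.$$

Now use $|[L_t\delta^t]_i|\le2\Delta$ and the identity $2\langle d,w\rangle=\sum_ja_j|e_j|^2-|w|^2-D^2$. We obtain

$$(1+\mu)|w|^2\le\sum_ja_j|e_j|^2+\rho(w)^s_i-D^2+2\Delta D+6\Delta^2.\tag{9}$$

Define $V_i(k)=|e_i(k)|^2-h_i(k,e_i(k))$. Combining (8), (9) and $h_i\ge0$, and maximizing over $D$, gives

$$(1+\mu)V_i(k+1)\le\sum_ja_jV_j(k)+K\Delta^2,\qquad K=6+(1+\kappa/2)^2.$$

Since $V_i(0)=0$, induction gives $V_i(k)\le K\Delta^2/\mu$. Finally, $V_i\ge|e_i|^2-\kappa\Delta|e_i|$, so

$$R\le\big(\kappa+\sqrt{K/\mu}\big)\Delta.\qquad∎$$

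### C. Lower bounds in Theorem 1

By (3), $G_n\ge\frac12$. It therefore suffices to treat small $\mu$ and $n\in\{1,2\}$.

*1) Realizing row-dependent costs.* Let $\mathcal R_i$ be the set of distinct $i$-th rows in the family. Fix $b\in[-1,0]^N$ such that $r\mapsto r\cdot b$ is injective on every $\mathcal R_i$; a generic $b$ will do. Write points of the plane as $(u,v)$, with $v$ vertical.

**Lemma 3.** For each $i$ and $r\in\mathcal R_i$, let $\phi_i^r$ be $\mu$-strongly convex and continuous on its nonempty compact domain $\mathcal D^r_i\subset\mathbb R^2$. Suppose that each agent satisfies one of the following conditions:

- (a) its functions $\phi^r_i$ coincide, and their domain lies on a vertical line;
- (b) whenever $r\cdot b<r'\cdot b$, every $u$-coordinate in $\mathcal D^r_i$ is smaller than every $u$-coordinate in $\mathcal D^{r'}_i$.

Let $Z$ be a closed ball containing all the domains. Then there are costs satisfying Standing Assumption 2 and a profile $x^\circ$ such that, in the variable $\xi=x-x^\circ\in Z^N$, the update (1) in mode $s$ is

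$$\xi_i^+=\operatorname{prox}_{\phi_i^{r}}([A_s\xi]_i),\qquad r=[A_s]_i.$$

*Proof:* Take $x_i^\circ=(\Lambda b_i,0)$, with $\Lambda$ large, and $f_i=F_i(\,\cdot-x_i^\circ)$. Fix $i$ and put $\beta_r=r\cdot b-b_i$. We need $F_i$ to satisfy

$$\operatorname{prox}_{F_i}\big(z+(\Lambda\beta_r,0)\big)=\operatorname{prox}_{\phi^r_i}(z)\qquad(z\in Z,\ r\in\mathcal R_i).\tag{10}$$

In case (a), take $F_i=\phi_i^r$, since a horizontal shift of the argument does not affect its proximal map.

In case (b), we use the standard interpolation by a supremum of quadratics, as in [14]. Choose a convex piecewise linear function $\psi(u)$ with slope $\beta_r$ on the $u$-range of $\mathcal D_i^r$, and with kinks strictly between these ranges. By compactness, there is $\gamma>0$ such that

$$\psi(u')\ge\psi(u)+\beta_r(u'-u)+\gamma$$

whenever $u$ is in the range of $\mathcal D_i^r$ and $u'$ is in the range of another domain.

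Define $\Phi=\phi_i^r+\Lambda\psi(u)$ on each $\mathcal D^r_i$. For $z\in Z$, let $y=\operatorname{prox}_{\phi_i^r}(z)$ and $g=z-y+(\Lambda\beta_r,0)$, and set

$$Q_{r,z}(y')=\Phi(y)+\langle g,y'-y\rangle+\tfrac\mu2|y'-y|^2.$$

On $\mathcal D^r_i$ we have $Q_{r,z}\le\Phi$, because $z-y\in\partial\phi_i^r(y)$. On the other domains, $\Phi-Q_{r,z}$ is at least $\Lambda\gamma$ minus a constant independent of $\Lambda$ and $z$. For large $\Lambda$, we thus have $Q_{r,z}\le\Phi$ on all the domains.

The function $F_i=\iota_Z+\sup_{r,z}Q_{r,z}$ satisfies Standing Assumption 2. It majorizes $Q_{r,z}$, with equality at $y$. Hence $g\in\partial F_i(y)$, which is (10). ∎

The set $Z^N$ is closed and invariant under these updates, so it contains the translated equilibria. We may therefore compute $\Delta$ and $R$ in the variable $\xi$.

*2) The order $1/\mu$.* Let $\rho$ be unfavorable, with $\|\rho\|\le1$ and $W_\omega(\rho)>0$ for a word of length $T$. Consider the scalar costs

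$$\varphi^s_i(v)=\tfrac\mu2v^2-\rho^s_iv+\iota_{[0,1/\mu]}(v).$$

On $[0,1/\mu]^N$, the upper constraint never alters an update, so

$$v^+=\max\Big\{0,\ \frac{A_sv+\rho^s}{1+\mu}\Big\}.\tag{11}$$

The matrix $L_s$ has range $q_s^\perp$ and annihilates $\mathbf 1$. Hence there is $h^s\ge0$, independent of $\mu$, with

$$L_sh^s=\rho^s-(q_s^\top\rho^s)\mathbf 1\ge\rho^s.$$

The iterates of (11) from $0$ in mode $s$ stay between $0$ and $h^s$. So all the equilibria are bounded independently of $\mu$. On the other hand, Lemma 2 gives a signal with $\sup_k\|v(k)\|\ge W_\omega(\rho)/(\mu T)$.

If $\rho$ is a node reward, the costs do not depend on $s$, and (11) is a scalar instance of (1). If $\rho$ is a row reward, apply Lemma 3 to

$$\phi^r_i(u,v)=\iota_{\{r\cdot b\}}(u)+\varphi^s_i(v),\qquad r=[A_s]_i.$$

The $v$-coordinates follow (11), and the $u$-coordinates stay in $[-1,0]$.

In both cases $\Delta\le C$ and $R\ge c/\mu-C$. For small $\mu$, (3) forces $\Delta>0$, and the gain is at least $c/\mu$ after decreasing $c$.

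*3) The order $1/\sqrt\mu$ for every family.* Choose an agent $i$ with at least two rows. Let $r^*\in\mathcal R_i$ maximize $r\cdot b$, and let $\alpha=r^*_i>0$ be its self-weight. Put $\theta=\sqrt\mu$ and $H=1/(2\theta)$. Apply Lemma 3 to the following functions, each equal to $\infty$ off the indicated segment:

- for $j\ne i$, the function $\frac\mu2v^2$ on $\{0\}\times[0,H]$;
- for agent $i$ and $r\ne r^*$, the function $\frac\mu2v^2$ on $\{r\cdot b\}\times[0,H]$;
- for agent $i$ and $r^*$, the function $\mu v^2+\theta(1-\alpha)v$ on $\{(1-\theta v,v):0\le v\le H\}$.

The last function is $\mu$-strongly convex because $1+\theta^2\le2$. On its segment $u\in[\frac12,1]$, so condition (b) holds for agent $i$.

All the other agents have $u_j=0$. When row $r^*$ is active, minimization along the segment gives

$$v_i^+=\operatorname{proj}_{[0,H]}\frac{[A_sv]_i+\theta\alpha(1-u_i)}{1+3\mu}.$$

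Every other vertical update is $v_j^+=[A_sv]_j/(1+\mu)$. Thus each equilibrium has $v=0$, with $u_i=1$ for row $r^*$ and $u_i=r\cdot b$ otherwise. In particular, $1\le\Delta\le2$.

Choose a mode $s$ that uses $r^*$ and a mode $t$ that does not, and apply the signal $t,s,t,s,\dots$. Before each step in mode $s$, we have $u_i\le0$. If $v_i$ ever reaches $H$, then $R\ge1/(2\sqrt\mu)$.

Otherwise, Lemma 2 applies with $\omega=(s,t)$, $\nu=3\mu$, $\rho^s=\theta\alpha\mathbf e_i$ and $\rho^t=0$. It gives

$$R\ge\frac{\alpha\,p_{0,i}}{6\sqrt\mu},$$

where $p_0>0$ is the stationary vector of $A_sA_t$. This completes the proof of Theorem 1. ∎

### D. Proof of Proposition 1

(1) Every $p_l$ equals the common eigenvector, so every unfavorable reward is safe.

(2) We use Howard's policy improvement argument [15]. Given an unfavorable row reward, choose $s$ maximizing $\gamma_s=q_s^\top\rho^s\le0$, and solve $L_sh=\rho^s-\gamma_s\mathbf 1$.

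Suppose that $\rho^t_i>[L_th]_i+\gamma_s$ for some $t$ and $i$. Replacing the $i$-th row of $A_s$ by that of $A_t$ gives a mode $t'$ with $\rho^{t'}\ge L_{t'}h+\gamma_s\mathbf 1$, strictly at $i$. Multiplying by $q_{t'}^\top$ gives $\gamma_{t'}>\gamma_s$, a contradiction. Hence $\rho^t\le L_th$ for all $t$, and (5) shows that $\rho$ is safe.

(3) Here every reward is a row reward. If $q_s\ne q_t$, choose $\rho^s$ with $q_s^\top\rho^s=0<q_t^\top\rho^s$, and let the reward vanish in all other modes. As the word $(s,t,\dots,t)$ gets longer, $p_0\to q_t$, so its payoff becomes positive.

(4) It suffices that $q_1,\dots,q_m$ and the mean law of the word $(1,2)$ be linearly independent. Their Gram determinant is a rational function of the matrix entries, so we need only one family where it is nonzero.

Choose linearly independent positive probability vectors $q_s$. Choose $g\perp q_1$ with $g^\top q_2\ne0$. Since $m<N$, there is also $h\perp\mathbf 1$ outside the span of the $q_s$. Take $A_1=\mathbf 1q_1^\top+\varepsilon gh^\top$, with $\varepsilon>0$ small, and $A_s=\mathbf 1q_s^\top$ for $s\ge2$. The mean law is $\frac12(q_1+q_2+\varepsilon(g^\top q_2)h)$, which lies outside that span. ∎

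### E. Proof of Theorem 2

We use the following result of Hirvensalo, in the form given in [16, Th. 6]. Given two rational $20\times20$ stochastic matrices, a start state and an accepting state, it is undecidable whether some product has acceptance probability greater than $1/20$.

Let $M_1,M_2$ be the transposed matrices and $\xi_0$ the unit vector of the start state. Let $g$ be the unit vector of the accepting state minus $\mathbf 1/20$. The question becomes whether $g^\top M\xi_0>0$ for some product $M$ of $M_1$ and $M_2$. Allowing the empty product does not affect undecidability.

Let $E=\{\pm2\mathbf e_j:1\le j\le20\}$ and $0<\varepsilon\le1/8$. Define $84$ affine maps of $(\xi,y)\in\mathbb R^{20}\times\mathbb R$:

| Map | Image of $(\xi,y)$ | Fixed point |
|---|---|---|
| start | $(\xi_0,0)$ | $(\xi_0,0)$ |
| letter $a\in\{1,2\}$ | $(\varepsilon M_a\xi,0)$ | $(0,0)$ |
| stop | $(0,\varepsilon g^\top\xi)$ | $(0,0)$ |
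| anchor $p\in E$ | $(p,-\varepsilon\langle p,p-\xi\rangle)$ | $(p,0)$ |
| floor $p\in E$ | $(p,-1)$ | $(p,-1)$ |

The convex hull of the fixed points is $\mathcal B=\{\|\xi\|_1\le2\}\times[-1,0]$. All the maps preserve $\{\|\xi\|_1\le2\}\times[-1,1]$, so every word has a periodic orbit in this larger set. The mean of that orbit lies outside $\mathcal B$ exactly when the sum of $y$ over a period is positive.

If $g^\top M\xi_0>0$, the word consisting of start, the letters of $M$, and stop has a positive sum.

Conversely, suppose that no such product exists. Only a stop can produce $y>0$, and then $y\le2\varepsilon$. From such a stop, go backward over the letters to the previous non-letter step. That step cannot be a stop or a start, since either would give $y\le0$. So it is an anchor or a floor for some $p$.

Consider the maximal run of anchors and floors with this same $p$ that ends there. The state before the run has $\xi\in E\setminus\{p\}$ or $\|\xi\|_1\le1$, so $\langle p,p-\xi\rangle\ge2$. The first step of the run therefore produces $y\le-2\varepsilon$. Different stops in a period use different runs, so the sum is nonpositive.

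It remains to realize the maps by networks, which we do by the usual embedding of matrices into stochastic ones. Let $N=22$. For $z\in\mathbb R^{21}$, put $Uz=(z,-\mathbf 1^\top z)$, and let $U'$ be the left inverse of $U$ with $U'\mathbf 1=0$. To the map $z\mapsto Fz+z_0$, associate

$$A^\top=(\mathbf 1/N+\tau Uz_0)\mathbf 1^\top+UFU'.$$

Each linear part $F$ is $O(\varepsilon)$ and each $z_0$ is bounded, uniformly over the instances. So fixed small rationals $\varepsilon,\tau>0$ make every $A$ positive and row stochastic. Moreover,

$$A^\top(\mathbf 1/N+\tau Uz)=\mathbf 1/N+\tau U(Fz+z_0).$$

Under this affine embedding, fixed points become PF eigenvectors and periodic orbits become periodic laws. After discarding any duplicate matrix, (4) holds for some word exactly when the given instance is positive. Theorem 1 concludes the proof. ∎

### F. Proof of Theorem 3

The first claim is the familiar common-norm argument. Let $x^s$ now denote the fixed points of (6), and set $\hat\mu=\mu\min_{s,i}q_{s,i}$. At a step in mode $s$, write

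$$e=x(k)-x^1,\qquad e^+=x(k+1)-x^1,\qquad\delta^s=x^s-x^1,$$

and put $\zeta=e-\delta^s$, $\zeta^+=e^+-\delta^s$. Strong monotonicity and double stochasticity give

$$\begin{aligned}
2\hat\mu\|\zeta^+\|_2^2&\le2\langle\hat A_s\zeta-\zeta^+,\zeta^+\rangle\\
&=\|\zeta\|_2^2-\|\zeta^+\|_2^2-\sum_{i,j}[\hat A_s]_{ij}|\zeta_j-\zeta_i^+|^2\\
&\le\|e\|_2^2-\|e^+\|_2^2-2\langle e-e^+,\delta^s\rangle-\underline a\|e-e^+\|_2^2\\
&\le\|e\|_2^2-\|e^+\|_2^2+\|\delta^s\|_2^2/\underline a.
\end{aligned}$$

The left side is at least $\hat\mu\|e^+\|_2^2-2\|\delta^s\|_2^2$. Hence

$$(1+\hat\mu)\|e^+\|_2^2\le\|e\|_2^2+(2+1/\underline a)N\Delta^2,$$

and induction gives $R\le C\Delta/\sqrt\mu$.

For scalar strategies without coupling constraints, monotonicity and nonexpansiveness of the proximal maps give $\zeta^+\le\max\{0,\hat A_s\zeta\}$. Therefore

$$e^+-\Delta\mathbf 1\le\max\{0,\ \hat A_s(e-\Delta\mathbf 1)+\rho^s\},\qquad\rho^s=(I-\hat A_s)\delta^s.$$

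All periodic laws of the matrices $\hat A_s$ are uniform, and $\mathbf 1^\top\rho^s=0$. So $\rho$ is safe for these matrices, and $\|\rho\|\le2\Delta$. Lemma 1, whose proof does not need the matrices to be distinct, and the induction used for (7) give $e\le C\Delta\mathbf 1$. Reflection gives the lower bound. ∎
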